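\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumptions}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\LARGE\bf Average Consensus Without Division Under Time-Varying Delays:
The Packet Length of Stable Symmetric Linear Protocols on Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ratio consensus reaches the exact average under arbitrary bounded time-varying
delays, with two numbers per packet and no knowledge of the delay bound. Its only
nonlinear operation is a final division. We determine the cost of removing this
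division on connected regular undirected graphs. We consider linear time-invariant
protocols whose nodes are identical, treat their links symmetrically, and have
geometrically decaying impulse responses. The nodes may keep a separate state for
each link and may be designed for the given graph. As with ratio consensus, packets
may overtake one another, and convergence must be uniform over the delays that obey
any given bound. If the degree is at least three and the graph has $m$ distinct
eigenvalues, the least possible number of reals per packet is exactly $m-1$. This
is at least the diameter, and it can be linear in the number of nodes. In contrast,
one number per packet suffices if the degree is two, if the delays are constant in
time, or if a delay bound is known.
\end{abstract}

\section{INTRODUCTION}

In the average consensus problem, the components of a network hold initial values
and must learn their mean by exchanging packets with their neighbors. Linear
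protocols are attractive for this task, because they obey superposition and can be
analyzed as blocks of larger estimation and control loops. Delays make the task
harder. Many linear protocols still reach agreement when packets are late, but the
agreed value then depends on the delays.

Hadjicostis and Charalambous \cite{HC} showed that ratio consensus \cite{KDG,DH}
has no such bias. Each node runs two linear iterations, adds up whatever packets
arrive, and divides one result by the other. On a strongly connected digraph, the
quotient tends to the exact average under all bounded time-varying delays. Packets
carry two numbers, and no parameter depends on the delay bound. It is natural to
ask whether this theorem can be improved by making the protocol entirely linear.

The known linear alternatives each give something up. Makridis and Charalambous
\cite{MC}, motivated by the nonlinearity of ratio consensus, adapt the surplus
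method of \cite{CI} to time-varying delays. Their gain must be small in a way that
depends on the delays, and their weights vary with the number of arrivals. On
undirected graphs, the scattering method of Hatanaka \emph{et al.} \cite{HCIL} is
exact with short messages and delays of any size, provided that these are constant.
Like relaxed ADMM \cite{BCST}, it keeps a state for each link and answers each
neighbor separately. Finally, on a regular graph with $m$ distinct eigenvalues, the
averaging matrix is a polynomial of degree $m-1$ in the adjacency matrix
\cite{Hoffman}, a fact that underlies finite-time consensus \cite{HJOV}. Giving
each power its own packet entry yields a linear protocol that is immune to delays,
but whose packets carry $m-1$ numbers.

In this paper we prove that the last method is optimal in a class that allows
separate states and answers for each link. The class consists of the linear
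time-invariant protocols with identical, stable nodes that treat their links
symmetrically. On every connected regular graph of degree at least three, a
protocol of this class that gives the convergence guarantee of \cite{HC} needs
$m-1$ numbers per packet. In particular, no single protocol of the class works on
infinitely many such graphs. We also show that a scalar protocol of scattering type
is exact on every cycle. On the other regular graphs it converges to the average if
the delays are constant, or if its gain is tuned to a delay bound. Thus the lower
bound cannot be obtained by considering constant delays alone.

Earlier limitations that we know of concern other quantities, such as the
convergence time without delays \cite{OT} or the distortion of agreement
trajectories by link perturbations \cite{BM}. The closest predecessor of our method
is the theorem of Chazan and Miranker \cite{CM}, by which an iteration that
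converges under all asynchronous schedules cannot rely on cancellation. We prove an
analogue for vector packets and nodes with memory. Consensus iterations lie exactly
on the boundary of the resulting condition, and most of the work consists in
showing that this boundary case cannot be used to compute the average. We use
extremal norms \cite{Protasov}, the reduction from links to nodes behind the
Ihara--Bass formula \cite{Bass}, bounded spherical functions on trees \cite{FP},
and a local property of stable polynomials \cite{BKPS}.

Section~\ref{prelim} fixes notation and recalls the tools we need.
Section~\ref{model} defines the delays and the protocols. Section~\ref{main}
determines the packet length, Section~\ref{scalar} treats the three cases in which
one number suffices, and Section~\ref{concl} concludes.

\section{NOTATION AND PRELIMINARIES}\label{prelim}

\subsection{Notation}

Throughout, $\mathcal G$ is a connected simple undirected graph on nodes
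$v_1,\dots,v_n$, all of degree $D\ge2$, and $q=D-1$. The indices of the neighbors
of $v_j$ form the set $\mathcal N_j$. Each edge gives two directed links, and the
subscript $lj$ refers to the link from $v_j$ to $v_l$. We also write $e$ for a
link. The Laplacian $\mathcal L$ is $DI$ minus the adjacency matrix, and $m$ is the
number of its distinct eigenvalues. Node $v_j$ has initial value $u_j$, and
$\bar u=\frac1n\sum_ju_j$. The generating function of a sequence $f[k]$ is
$f(\zeta)=\sum_{k\ge0}f[k]\zeta^k$. All signals vanish at negative times.

\subsection{Ratio Consensus}

In the iteration of \cite{HC}, a node keeps the fraction $1/(1+D)$ of its value,
sends the same fraction to each neighbor, and adds all packets that arrive. The
iteration is run from $y_j[0]=u_j$ and from $z_j[0]=1$, with both values traveling
in the same packets. For delays at most $\bar\tau$, the values at the nodes and in
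transit form an augmented state. At each step this state is multiplied by one of
finitely many column stochastic matrices.

We use two facts from \cite[Proposition 1, Theorem 2 and its proof]{HC}. First,
every product of $n(\bar\tau+1)$ of these matrices has its first $n$ rows positive.
Such products therefore contract the $\ell^1$ norm of zero-sum vectors by a common
factor less than one. Second, $y_j[k]/z_j[k]\to\bar u$, uniformly over all delays
bounded by $\bar\tau$.

\subsection{Orders of Vanishing}

We write $\ord$ for the order of a zero. Let $M(t)$ be a square matrix analytic at
$0$, with rank $\rho$ for small $t\ne0$. By the \emph{Smith form}, there are
matrices $U(t),V(t)$, analytic and invertible at $0$, such that
\[
UMV=\mathrm{diag}(t^{\nu_1},\dots,t^{\nu_\rho},0,\dots,0).
\]
The sum of the exponents $\nu_i$ is the least order of a $\rho\times\rho$ minor of
$M$. In particular, if $\det M\not\equiv0$, then
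\begin{equation}\label{smith}
\corank M(0)\le\ord\det M,\qquad\text{with equality if }M^{-1}=O(1/t).
\end{equation}

The next lemma is a form of a known property of stable polynomials \cite{BKPS}. By
a \emph{sector} we mean a set $\{s\neq0:|\arg s|\le\pi/2-\delta\}$ with $\delta>0$.

\begin{lem}\label{hopf}
Let $f(s,\lambda)$ be analytic at $(0,0)$, with $f(\cdot,0)\not\equiv0$ and
$f(0,\cdot)\not\equiv0$. Suppose that, for every sector, $f(s,\lambda)\ne0$
whenever $s$ and $\lambda$ are sufficiently small and lie in that sector. Then
$\ord f(0,\cdot)\le\ord f(\cdot,0)$.
\end{lem}

\begin{proof}
Let $\nu=\ord f(\cdot,0)$. By the theorems of Weierstrass and Puiseux, $f$ is a
nonvanishing factor times $\prod_{i=1}^{\nu}(s-s_i(\lambda))$. No $s_i$ is
identically zero, so $s_i(\lambda)\sim c_i\lambda^{\gamma_i}$ in the right
half-plane, with $c_i\ne0$ and $\gamma_i>0$. If $\gamma_i>1$, the angles
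$\arg c_i+\gamma_i\psi$ with $|\psi|<\pi/2$ fill an interval longer than $\pi$.
One of them then lies in $(-\pi/2,\pi/2)$ modulo $2\pi$, and the ray
$\arg\lambda=\psi$ gives forbidden zeros. Hence
$\ord f(0,\cdot)=\sum_i\gamma_i\le\nu$.
\end{proof}

\section{Modeling Delays and Linear Protocols}\label{model}

\subsection{Modeling Delays}

We adopt the channel of \cite{HC}. The packet $x_e[k]\in\mathbb R^d$ sent on link
$e$ at time $k$ suffers an integer delay $\tau_e[k]\ge0$. At time $k$, the link
delivers
\begin{equation}\label{channel}
r_e[k]=\sum_{k':\ k'+\tau_e[k']=k}x_e[k'].
\end{equation}
A \emph{pattern} is any choice of all the delays. In particular, packets may be
reordered. We call $d$ the \emph{packet length}.

\subsection{Modeling Linear Protocols}

In a \emph{stable symmetric linear protocol}, the packets and the estimate $\mu_j$
of node $v_j$ obey
\begin{align}
x_{lj}[k]&=b[k]u_j+\sum_{t\ge1}\Big(R[t]\,r_{jl}[k-t]
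 +F[t]\sum_{i\in\mathcal N_j\setminus\{l\}}r_{ji}[k-t]\Big),\label{packet}\\
\mu_j[k]-\mu_j[k-1]&=a[k]u_j+\sum_{t\ge1}c[t]\sum_{i\in\mathcal N_j}r_{ji}[k-t].
\label{estimate}
\end{align}
Here the $a[t]$ are scalars, the $b[t]$ columns, the $c[t]$ rows, and the $F[t]$
and $R[t]$ are $d\times d$ matrices. All five sequences are real and decay
geometrically. They are otherwise arbitrary and may depend on $\mathcal G$. The
matrix $F$ forwards information to the other neighbors, and $R$ returns it to its
sender. The model includes every node that is a Schur stable linear system, of any
order, which is symmetric in its links and feeds an accumulator holding the
estimate.

The protocol is \emph{exact} on $\mathcal G$ if, for every $u$ and every
$\bar\tau<\infty$, all estimates tend to $\bar u$ uniformly over the patterns
bounded by $\bar\tau$. This is the guarantee that ratio consensus provides.

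\begin{exam}
The packets of the iteration for $y$ in ratio consensus satisfy \eqref{packet} with
$d=1$, $b[k]=(1+D)^{-k-1}$ and $F[t]=R[t]=(1+D)^{-t}$. The iteration for $z$ is
driven by a term independent of $u$. Allowing such terms in
\eqref{packet}--\eqref{estimate} would gain nothing, since subtracting the
execution with $u=0$ removes them and preserves exactness.
\end{exam}

\section{Handling Delays Without Division}\label{main}

\begin{assum}
In this section we assume the following.
\begin{enumerate}
\item[(A1)] The graph $\mathcal G$ is connected, undirected and regular, of degree
$D\ge3$.
\item[(A2)] The nodes run a stable symmetric linear protocol over the channel
\eqref{channel}.
\end{enumerate}
\end{assum}

\begin{theorem}\label{thm}
Under (A1) and (A2), a protocol of packet length $d$ that is exact on $\mathcal G$
exists if and only if $d\ge m-1$.
\end{theorem}

The powers of the adjacency matrix up to the diameter are linearly independent, so
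$m-1$ is at least the diameter. For instance, the cubic prism on $n$ nodes requires
more than $n/4$ numbers per packet, where ratio consensus uses two.

The proof rests on three propositions. They will show that the limiting response to
a Laplacian eigenvector cannot jump at the eigenvalue $0$. Short packets, on the
other hand, force this response to vanish at almost every value of the eigenvalue,
although it must equal $1$ at $0$.

A \emph{letter} is a pair consisting of a type, $F$ or $R$, and a lag $t\ge1$. Its
matrix is $F[t]$ or $R[t]$. For a word $\omega$ of length $|\omega|$, let
$\tilde H_\omega$ be the product of the matrices of its letters, with the first
letter on the right. Let $H_\omega$ be the same product with each $F[t]$ replaced
by $qF[t]$. The empty word gives $I$.

Call the protocol \emph{minimal} if the columns $H_\omega b[t]$ span $\mathbb R^d$
and the rows $c[t]H_\omega$ span its dual. All packets lie in the span of these
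columns, and the common kernel of these rows never affects an estimate. Both
subspaces are invariant under every $F[t]$ and $R[t]$. Restricting to the first and
then factoring out the second gives a minimal protocol with the same estimates and
no longer packets. If it is exact, it has $d\ge1$. \emph{In
Propositions~\ref{decay}--\ref{structure} the protocol is exact and minimal.}

Besides ordinary executions, we consider \emph{dipole executions}. In these, $u=0$,
a vector $v$ is added to one reception $r_e[k']$, and $-v$ is added to another
reception $r_e[k'']$ on the same link.

\begin{prop}\label{decay}
\emph{(i)} In a dipole execution, the estimates tend to zero uniformly over the
patterns with any given bound.
\emph{(ii)} In ordinary and in dipole executions, the packets tend to zero under
every bounded pattern.
\end{prop}

\begin{proof}
Unrolling \eqref{channel}--\eqref{estimate} expresses every packet and every
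increment of an estimate as a finite sum over chains of packets. Each packet of a
chain is sent by the receiver of the preceding one, after that one has arrived. We
first show how to isolate a chain.

Let $\omega$ have lags $t_1,\dots,t_L$. Take a walk along links $e_0,\dots,e_L$ in
which $e_i$ reverses $e_{i-1}$ exactly when the $i$th letter has type $R$. Either
$e_0$ or $e_L$ can be prescribed. Fix $k_0$, and put $k_i=k_{i-1}+t_i$ and
$k_*=k_L+t$ with $t\ge1$. Fix also the delays of the packets sent before $k_0$.

For $\mathcal S\subseteq\{0,\dots,L\}$, deliver the packets $x_{e_i}[k_i]$ with
$i\in\mathcal S$ without delay. Deliver all other packets sent during $[k_0,k_*]$
at time $k_*+1$. The value $x_{e_0}[k_0]$ does not depend on $\mathcal S$.
Inclusion--exclusion retains exactly the chains that use all the selected packets.
Thus, with $v_j$ the receiver of $e_L$,
\begin{align}
\sum_{\mathcal S\subseteq\{0,\dots,L-1\}}(-1)^{L-|\mathcal S|}\,
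 x^{\mathcal S}_{e_L}[k_L]&=\tilde H_\omega x_{e_0}[k_0],\label{ie1}\\
\sum_{\mathcal S\subseteq\{0,\dots,L\}}(-1)^{L+1-|\mathcal S|}
 \big(\mu_j^{\mathcal S}[k_*]-\mu_j^{\mathcal S}[k_*-1]\big)
 &=c[t]\tilde H_\omega x_{e_0}[k_0].\label{ie2}
\end{align}

(i) Take all $u_j=1$, and also hold the packets sent before $k_0$ until $k_*+1$.
Then $x_{e_0}[k_0]=b[k_0]$. By \eqref{ie1} and minimality, the packets that can
occur on a given link $e$ in ordinary executions span $\mathbb R^d$. By linearity,
we may therefore assume that $v=x_e[k]$ in some ordinary execution.

Keep the delays of that execution up to time $k$, and continue with any pattern
bounded by $\bar\tau$, shifted by $k+1$. Deliver the packet $x_e[k]$ at time
$k+1+k'$ in one execution and at time $k+1+k''$ in a second. Their difference is
the dipole execution, shifted by $k+1$. The delays in both executions have a bound
that does not depend on the continuation. Exactness now gives (i).

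(ii) In both kinds of execution, the increments of the estimates tend to zero
uniformly for each delay bound. Apply \eqref{ie2} with $e_0=e$, using the given
pattern before time $k_0$, and let $k_0\to\infty$. The modified patterns have a
bound independent of $k_0$, so $c[t]\tilde H_\omega x_e[k_0]\to0$. By minimality,
$x_e[k_0]\to0$.
\end{proof}

Choose a basis of $\mathbb C^d$ in which all $F[t]$ and $R[t]$ are block
triangular, with irreducible diagonal blocks. This means that the matrices of each
diagonal block have no common invariant subspace other than the trivial ones.

\begin{prop}\label{absolute}
In every diagonal block, $\sup_L\sum_{|\omega|=L}\|H_\omega\|<\infty$.
\end{prop}

\begin{proof}
Fix $L,t_0\ge1$. To \emph{truncate} a word, replace each lag $t$ by $\min(t,t_0)$.
Give the words of length $L$ arbitrary signs $\epsilon(\omega)=\pm1$ that depend
only on their truncations. We claim that
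\[
B=\sum_{|\omega|=L}\epsilon(\omega)H_\omega
\]
has spectral radius at most one. The idea is to record the recent history of a
packet in its arrival time.

A \emph{label} is a triple $z=(e,\omega,\sigma)$ consisting of a link, a truncated
word of length less than $L$, and a sign. Let $\mathcal Z$ be the finite set of
labels. For a link $e'$ leaving the receiver of $e$ and for $t\ge1$, define the
label $\mathrm{next}(z,e',t)$ as follows. Replace $e$ by $e'$. Append to $\omega$
the truncated letter of lag $t$, of type $R$ if $e'$ reverses $e$ and of type $F$
otherwise. If the word now has length $L$, multiply $\sigma$ by its sign and erase
it.

Let $A$ be the following linear map on $(\mathbb R^d)^{\mathcal Z}$. For each $e'$
and $t$, a vector $v$ at label $z$ contributes $R[t]v$ or $F[t]v$, according to the
type, at $\mathrm{next}(z,e',t)$. The vectors supported on labels with empty word
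form a subspace invariant under $A^L$. On this subspace, the surjection
$\pi(\xi)=\sum_{e,\sigma}\sigma\,\xi_{(e,\emptyset,\sigma)}$ onto $\mathbb R^d$
satisfies $\pi A^L=B\pi$, because each letter of type $F$ allows $q$ choices of
link. It suffices to show that $A$ has spectral radius at most one.

Divide time into frames. Each frame has one slot of $J$ steps for each label, in a
fixed order. Consider a packet sent on $e'$ exactly $t$ steps after the start of
slot $z$, where $0\le t<J$. Deliver it in the following frame, at the start of slot
$\mathrm{next}(z,e',t)$. If that label is undefined, use $(e',\emptyset,+1)$. This
pattern is bounded and periodic. Arrivals occur only at the starts of slots, and
only on the link named in the label of the slot.

Set $u=0$ and inject arbitrary receptions $\xi[0]\in(\mathbb R^d)^{\mathcal Z}$ at
the starts of the slots of frame $0$. The receptions in later frames satisfy
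$\xi[f+1]=\sum_{i=0}^fA_i\,\xi[f-i]$ for certain matrices $A_i$. All responses with
lag less than $J$ are routed as in $A$. Hence
\begin{equation}\label{tail}
\|A_0-A\|+\sum_{i\ge1}\|A_i\|
=O\Big(\sum_{t\ge J}\big(\|F[t]\|+\|R[t]\|\big)\Big),
\end{equation}
with a constant independent of $J$.

By periodicity, $\xi[f]-\xi[f-1]$ is the response to a sum of dipoles, and it tends
to zero by Proposition~\ref{decay}. Thus $\xi(\zeta)$ converges for $|\zeta|<1$,
and $(I-\sum_iA_i\zeta^{i+1})\xi(\zeta)=\xi[0]$. Since $\xi[0]$ is arbitrary, the
matrix on the left is invertible for $|\zeta|<1$. Let $J\to\infty$. By \eqref{tail}
and Hurwitz's theorem, $\det(I-\zeta A)$, which equals $1$ at $\zeta=0$, has no
zero in the open unit disk. This proves the claim.

Now restrict all matrices to one diagonal block. The claim gives
$|\sum_\omega\epsilon(\omega)\tr H_\omega|\le d$. On the words with all lags below
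$t_0$, let $\epsilon(\omega)$ be the sign of $\mathrm{Re}\tr H_\omega$, and let
$t_0\to\infty$. Doing the same for imaginary parts, we obtain
\[
\sum_{|\omega|=L}|\tr H_\omega|\le2d\qquad\text{for every }L.
\]
By Burnside's theorem, an irreducible family of complex matrices generates,
together with $I$, the full matrix algebra. So there is a finite set $\Omega$ of
words for which $X\mapsto\sum_{\omega'\in\Omega}|\tr(XH_{\omega'})|$ is a norm. In
this norm, $\sum_{|\omega|=L}\|H_\omega\|\le2d|\Omega|$.
\end{proof}

We next introduce transfer functions. By geometric decay, the generating functions
$a,b,c,F,R$ are analytic in a neighborhood of the closed unit disk. Omitting the
argument $\zeta$, put
\begin{gather*}
Q=R-F,\qquad K=I+Q,\qquad T=R+qF,\\
N(\zeta,\lambda)=(I-T)K+\lambda F,\qquad C(\zeta,\lambda)=c\,(DK-\lambda I).
\end{gather*}
Note that $N(0,\lambda)=I$. In \eqref{packet}, receptions are mapped to packets by
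the operator
\[
(\mathcal Hr)_{lj}=Q\,r_{jl}+F\sum_{i\in\mathcal N_j}r_{ji}.
\]
Suppose that $\mathcal L\varphi=\lambda\varphi$ on a finite or infinite $D$-regular
graph, and let $w\in\mathbb C^d$. Direct substitution shows that
\begin{equation}\label{ansatz}
r_{lj}=w\varphi_j+Qw\varphi_l\quad\Longrightarrow\quad
(r-\mathcal Hr)_{lj}=Nw\,\varphi_j,\qquad
c\sum_{i\in\mathcal N_j}r_{ji}=Cw\,\varphi_j .
\end{equation}
The assumption $D\ge3$ enters in both parts of the next proposition.

\begin{prop}\label{structure}
\emph{(i)} In every diagonal block, either all $F[t]$ vanish or $K(1)$ is
invertible.
\emph{(ii)} For every sector, $\det N(\zeta,\lambda)\neq0$ whenever $|\zeta|<1$ and
$\lambda$ is a sufficiently small point of that sector.
\end{prop}

\begin{proof}
For both parts we may work within one diagonal block.

(i) For $0<\theta<1$, Proposition~\ref{absolute} shows that
$\|v\|_\theta=\sum_\omega\theta^{|\omega|}\|H_\omega v\|$ is finite. It satisfies
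$\theta\sum_{|\omega|=1}\|H_\omega v\|_\theta\le\|v\|_\theta$. Scale these norms to
have maximum one on the unit sphere. They are then equicontinuous, so along a
sequence $\theta\to1$ they converge to a nonzero seminorm $|\cdot|$. By Fatou's
lemma,
\begin{equation}\label{extremal}
\sum_t\big(q|F[t]v|+|R[t]v|\big)\le|v|.
\end{equation}
The kernel of this seminorm is invariant, so it is a norm.

Apply \eqref{extremal} to each vector $\tilde H_\omega v$ and sum by word length.
The sum telescopes, and since $q\ge2$ we get
\[
\ell(v):=\sum_\omega\sum_t|F[t]\tilde H_\omega v|\le\frac{|v|}{q-1}.
\]
The kernel of the seminorm $\ell$ is invariant too. If some $F[t]$ is nonzero,
$\ell$ is therefore a norm. Moreover,
$\ell(Q(1)^Lv)\le\sum_{|\omega|=L}\ell(\tilde H_\omega v)$. The right side is the
part of the series for $\ell(v)$ over words of length at least $L$, so it tends to
zero. Hence $Q(1)^L\to0$, and $K(1)=I+Q(1)$ is invertible.

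(ii) Write $\lambda=D-q\theta-1/\theta=(1-\theta)(q-1/\theta)$ with complex
$\theta$ near $1$. Then $1-\theta\sim\lambda/(q-1)$, so $1/q<|\theta|<1$ for small
$\lambda$ in the sector. On the infinite $D$-regular tree, let $\varphi$ take the
value $\phi_i$ at distance $i$ from a root, where
\[
\phi_0=1,\qquad\phi_1=1-\lambda/D,\qquad
q\phi_{i+1}+\phi_{i-1}=(D-\lambda)\phi_i\quad(i\ge1).
\]
Then $\mathcal L\varphi=\lambda\varphi$. The characteristic roots of the recurrence
are $\theta$ and $1/(q\theta)$, so $\varphi$ is bounded.

If $Nw=0$, then \eqref{ansatz} gives a bounded solution of $r=\mathcal Hr$ on the
tree. Reversing links and averaging over $q$ links do not increase the supremum
norm. Hence
$\|\mathcal H^L\|_\infty\le|\zeta|^L\sum_{|\omega|=L}\|H_\omega\|\to0$, and so
$r=0$. On the two links of an edge at the root, this says that
$w+\phi_1Qw=\phi_1w+Qw=0$. Since $\phi_1^2\ne1$, we get $w=0$.
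\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Sufficiency.} Let $W$ be the adjacency matrix. Let
$\sum_{i=0}^{m-1}g_i\alpha^i$ be the polynomial that equals $1$ at $\alpha=D$ and
vanishes at the other eigenvalues of $W$. Then every entry of $\sum_ig_iW^iu$ is
$\bar u$ \cite{Hoffman}. Take $d=m-1$. Let $b[0]$ be the first unit vector, and let
$F[1]=R[1]$ shift each coordinate to the next and discard the last. Put $a[0]=g_0$
and $c[1]=(g_1,\dots,g_{m-1})$, and set all other coefficients to zero. The total
received by $v_j$ in coordinate $i$ is $(W^iu)_j$. All estimates therefore equal
$\bar u$ from time $(m-1)(\bar\tau+1)$ on. For larger $d$, pad the packets with
zeros.

\emph{Necessity.} Suppose that an exact protocol has $d\le m-2$. We may assume that
it is minimal. Put $s=1-\zeta$ and $\Phi=a+CN^{-1}b$. All $O(\cdot)$ estimates
below refer to $s\to0$.

\emph{Step 1: the eigenvalues of $\mathcal G$.} Take all delays to be zero. If a
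sequence tends to zero and its generating function is meromorphic at $1$, that
function has no pole at $1$. Apply this to Proposition~\ref{decay}, for dipoles
with $k'=0$ and $k''=1$. We find that $s(I-\mathcal H)^{-1}=O(1)$, and that
$c\sum_i((I-\mathcal H)^{-1}\iota)_{ji}=O(1)$ for every fixed vector $\iota$
indexed by the links. In ordinary executions we likewise have $r(\zeta)=O(1)$, and
Abel's theorem gives $s\mu_j(\zeta)\to\bar u$.

Now use \eqref{ansatz} for an eigenvector $\varphi$ of $\mathcal L$, with
$\iota_{lj}=v\varphi_j$ or with $u=\varphi$. For every eigenvalue $\lambda$,
\begin{equation}\label{out}
CN^{-1}=O(1),\qquad
\Phi=\begin{cases}1+O(s),&\lambda=0,\\O(s),&\lambda\ne0.\end{cases}
\end{equation}
The functions $\varphi_j$ and $\varphi_l$ of the link $lj$ can be proportional only
with factor $\pm1$, that is, only if $\lambda\in\{0,2D\}$. For the other
eigenvalues, of which there are at least $m-2$, we can recover $w$ from $r$ in
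\eqref{ansatz} by a fixed linear map. For these eigenvalues,
\begin{equation}\label{inner}
N^{-1}=O(1/s),\qquad N^{-1}b=O(1).
\end{equation}
On vectors that are equal on all links, $\mathcal H$ acts as $T$. Therefore
$(I-T)^{-1}=O(1/s)$ and $(I-T)^{-1}b=O(1)$. By \eqref{smith},
\begin{equation}\label{trivial}
\kappa:=\ord_s\det(I-T)=\corank(I-T(1)),\qquad b(1)\in\range(I-T(1)).
\end{equation}

\emph{Step 2: interpolation.} The determinant of $N$ is a polynomial in $\lambda$
whose coefficients are analytic in $s$. Write $\det N=s^p\Delta(s,\lambda)$ with
$\Delta(0,\cdot)\not\equiv0$. Call $\lambda\in\mathbb C$ \emph{generic} if
$\Delta(0,\lambda)\ne0$. All sufficiently small nonzero $\lambda$ are generic.

Let $P$ be a polynomial in $\lambda$ of degree at most $g$, with coefficients
analytic in $s$. If $P/\det N=O(s^i)$ at $g+1$ distinct values of $\lambda$, then
$P=O(s^{p+i})$ at those values. By Lagrange interpolation, the latter estimate holds
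at every $\lambda$. Thus $P/\det N=O(s^i)$ at every generic $\lambda$.

Over the denominator $\det N$, the functions in \eqref{inner} have numerators of
degree at most $d-1\le m-3$. Those in \eqref{out} have numerators of degree at most
$d\le m-2$. Consequently, \eqref{inner}, $CN^{-1}=O(1)$ and $\Phi=O(s)$ hold at
every generic $\lambda$. In particular,
\begin{equation}\label{generic}
\corank N(1,\lambda)=p,\qquad b(1)\in\range N(1,\lambda)\qquad
(\lambda\text{ generic}).
\end{equation}
If $CN^{-1}$ has a limit $\eta$ as $s\to0$, then $C(1,\lambda)=\eta N(1,\lambda)$
and $\Phi\to a(1)+\eta b(1)$. Hence
\begin{equation}\label{jump}
N(1,\lambda)w=b(1)\quad\Longrightarrow\quad
a(1)+C(1,\lambda)w=
\begin{cases}1,&\lambda=0,\\0,&\lambda\text{ generic}.\end{cases}
\end{equation}
We will contradict \eqref{jump} by finding a solution $w(\lambda)$ that is
continuous at $\lambda=0$.

\emph{Step 3: removing the kernel of $K(1)$.} Let $\kappa'=\ord_s\det K$. Choose a
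constant block diagonal matrix $E$ such that $K(1)+E$ is invertible, and such that
each block of $E$ has rank equal to the corank of the corresponding block of
$K(1)$. By \eqref{smith}, applied to each block, $\rank E\le\kappa'$. Put
\[
N'=N+(I-T)E=(I-T)(K+E)+\lambda F,\qquad p'=p-\kappa'.
\]
By Proposition~\ref{structure}(i), $F$ vanishes in every diagonal block in which
$E$ is nonzero. Computing determinants block by block gives
\begin{equation}\label{detN}
\det N'=\det N\,\frac{\det(K+E)}{\det K}=s^{p'}\Delta(s,\lambda)\chi(s),
\end{equation}
where $\chi$ is analytic and $\chi(0)\neq0$. In particular, $p'\ge0$.

At $\zeta=1$ and generic $\lambda$, equations \eqref{smith}, \eqref{generic} and
\eqref{detN} give
\[
\rank N'\ \ge\ d-p+\kappa'\ \ge\ \rank N+\rank\big((I-T)E\big)\ \ge\ \rank N'.
\]
Equality holds throughout. Hence $N'(1,\lambda)$ has corank $p'$, and
\[
\range N'(1,\lambda)=\range N(1,\lambda)\oplus\range\big((I-T(1))E\big).
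\]
By \eqref{generic}, $b(1)$ lies in the first summand. Thus, for generic $\lambda$,
the equation $N'(1,\lambda)w=b(1)$ is solvable, and each of its solutions also
satisfies $N(1,\lambda)w=b(1)$.

\emph{Step 4: a continuous solution.} By \eqref{trivial}, the matrix
$N'(1,0)=(I-T(1))(K(1)+E)$ has corank $\kappa$, and its range contains $b(1)$. The
Smith form of $N'(1,\lambda)$ at $\lambda=0$ therefore has $p'$ zero diagonal
entries and exactly $\kappa-p'$ positive exponents.

Write $N'=N'(1,\lambda)+sZ(s,\lambda)$ and expand the determinant by columns. The
terms with fewer than $p'$ columns from $Z$ vanish. So the coefficient of $s^{p'}$
is a combination of the minors of $N'(1,\lambda)$ of size $d-p'$, with coefficients
analytic in $\lambda$. By \eqref{detN}, the sum of the Smith exponents is at most
$\ord\Delta(0,\cdot)$.

Small $s$ in a sector have $|\zeta|<1$. Thus Proposition~\ref{structure}(ii) lets
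us apply Lemma~\ref{hopf} to $\Delta$. Since
$\det N(\zeta,0)=\det(I-T)\det K$, we obtain
\[
\ord\Delta(0,\cdot)\le\ord\Delta(\cdot,0)=\kappa+\kappa'-p=\kappa-p'.
\]
All the positive Smith exponents must therefore equal one.

In Smith coordinates, $N'(1,\lambda)w=b(1)$ consists of equations of the forms
\[
\hat w_i=\hat b_i(\lambda),\qquad\lambda\hat w_i=\hat b_i(\lambda),\qquad
0=\hat b_i(\lambda),
\]
with $\hat b$ analytic. In the second form, $\hat b_i(0)=0$, because the system is
solvable at $\lambda=0$. In the third, $\hat b_i\equiv0$, because it is solvable
for generic $\lambda$. Hence there is a solution $w(\lambda)$ that is analytic at
$0$.

By Step 3 and \eqref{jump}, this solution satisfies $N(1,\lambda)w(\lambda)=b(1)$
and $a(1)+C(1,\lambda)w(\lambda)=0$ for all small $\lambda\ne0$. Both identities
extend to $\lambda=0$ by continuity, and this contradicts \eqref{jump}.
\end{proof}

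\begin{remark}
The proof uses the reordering of packets, which the model of \cite{HC} permits, and
the uniformity in the definition of exactness. It makes no claim about first-in
first-out links. Nor does it cover nodes that assign different roles to their
links, have nondecaying impulse responses, or change their coefficients with time
or with the number of arrivals.
\end{remark}

\section{Handling Delays with Scalar Packets}\label{scalar}

We now show that Theorem~\ref{thm} needs the degree condition, the time variation
of the delays, and the absence of a known bound. One protocol serves for all three.
It is a discrete-time protocol of the scattering and relaxed ADMM type
\cite{HCIL,BCST}. Fix $0<h<1$. Node $v_j$ keeps a buffer $\beta_{lj}$ for each
neighbor, initially zero. It sends $x_{lj}[0]=u_j$, and $x_{lj}[k]=h\beta_{lj}[k]$
for $k\ge1$, where
\begin{equation}\label{scatter}
\begin{aligned}
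\beta_{lj}[k+1]&=(1-h)\beta_{lj}[k]
 +\frac1D\sum_{i\in\mathcal N_j}r_{ji}[k]-r_{jl}[k],\\
\mu_j[k]&=\frac{u_j}2+\frac1{2D}\sum_{t<k}\sum_{i\in\mathcal N_j}r_{ji}[t].
\end{aligned}
\end{equation}
This is a stable symmetric linear protocol with $d=1$, $F[t]=h(1-h)^{t-1}/D$ and
$R[t]=-qF[t]$.

\begin{theorem}\label{positive}
On a connected $D$-regular undirected graph with $D\ge2$, the estimates in
\eqref{scatter} converge geometrically to $\bar u$ in each of the following cases.
\begin{enumerate}
\item[(i)] $D=2$ and $h=2/3$, under all bounded patterns, uniformly for each bound.
Thus the protocol is exact on every cycle.
\item[(ii)] $h\in(0,1)$ is arbitrary, and each link has its own constant delay, of
any size.
\item[(iii)] $h$ is small enough in terms of $\mathcal G$ and $\bar\tau$, uniformly
over the patterns bounded by $\bar\tau$.
\end{enumerate}
\end{theorem}

Part (ii) is the discrete-time counterpart of the result of \cite{HCIL}, and we
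include it for comparison.

\begin{proof}
Put $(Sr)_{lj}=\frac1D\sum_ir_{ji}-r_{jl}$ and $U_{lj}=u_j$. Up to sign, $S$ is an
orthogonal projection followed by a permutation, so $\|S\|_2\le1$. Also,
$U\in\range(I-S)$. Indeed, choose $\psi$ with $(\mathcal L\psi)_j=D(u_j-\bar u)$.
Then $X^0_{lj}=\bar u+\psi_j-\psi_l$ satisfies $(I-S)X^0=U$.

It suffices to show that the packets decay geometrically. Their totals
$X=\sum_kx[k]$ then satisfy $X=U+SX$, that is,
\[
X_{lj}+X_{jl}=u_j+\frac1D\sum_{i\in\mathcal N_j}X_{ji}=2\lim_k\mu_j[k].
\]
The left side is symmetric in $j$ and $l$, so all estimates have the same limit
$\mu$. Summing the second equality over $j$ gives $\sum_ju_j+n\mu=2n\mu$, whence
$\mu=\bar u$.

(i) Orient the cycle, and change the signs of all counterclockwise packets and
buffers. The two buffers of each node then coincide. Their sum $y_j$ is updated by
keeping $y_j/3$ and adding all arrivals, and each neighbor is sent $y_j/3$. From
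time $1$ on, this is the iteration of \cite{HC}. The initial packets $\pm u_j$ sum
to zero, so the augmented state has zero sum. By Section~\ref{prelim}, it decays
geometrically, uniformly for each $\bar\tau$.

(ii) Let $\gamma(\zeta)=h\zeta/(1-(1-h)\zeta)$ and
$\Lambda(\zeta)=\mathrm{diag}(\zeta^{\tau_e})$. Then
$x(\zeta)=(I-\gamma S\Lambda)^{-1}U$. On the closed unit disk, $|\gamma|\le|\zeta|$,
and $|\gamma|<1$ except at $\zeta=1$. So the inverse has no pole there except
possibly at $1$. This pole is at most simple, because the norm of the inverse is at
most $1/(1-|\zeta|)$. In the identity
\[
x(\zeta)-X^0=(I-\gamma S\Lambda)^{-1}(\gamma S\Lambda-S)X^0,
\]
the factor $\gamma S\Lambda-S$ vanishes at $1$. Thus the rational function
$x(\zeta)$ has no pole in the closed disk.

(iii) Let $w[k]=\sum_{t<k}(x[t]-r[t])$ be the amounts in transit, and put
$\sigma=\beta+Sw$. Then $\sigma[1]=SU$, and
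\[
\sigma[k+1]=\big(I+h(S-I)\big)\sigma[k]-h(S-I)Sw[k]\qquad(k\ge1).
\]
Hence $\sigma[k]$ stays in $\range(I-S)$. Since $\|S\|_2\le1$, the restriction of
$S$ to this subspace does not have the eigenvalue $1$. So the subspace has a norm
$\|\cdot\|_*$ in which $\|(I+S)/2\|_*\le1-\delta$ for some $\delta\in(0,1)$. For
$h\le1/2$, convexity gives $\|I+h(S-I)\|_*\le1-2\delta h$. For $k>\bar\tau$, we
therefore have
\begin{align*}
\|\sigma[k+1]\|_*&\le(1-2\delta h)\|\sigma[k]\|_*+M_0h\|w[k]\|_2,\\
\|w[k]\|_2&\le M_0h\sum_{t=k-\bar\tau}^{k-1}\big(\|\sigma[t]\|_*+\|w[t]\|_2\big),
\end{align*}
where $M_0$ depends only on $\mathcal G$. For small $h$, induction yields
$\|\sigma[k]\|_*\le M(1-\delta h)^k$ and $\|w[k]\|_2\le M\sqrt h\,(1-\delta h)^k$.
Here $M$ is chosen to cover the finitely many possible executions up to time
$\bar\tau+1$. The packets $x=h(\sigma-Sw)$ decay at the same rate.
\end{proof}

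\begin{exam}
For \eqref{scatter}, we have $\sum_{|\omega|=L}|H_\omega|=(2q/D)^L$, whatever the
value of $h$. On a cycle this equals one, as it does for the iteration of
\cite{HC}. On a cubic graph it equals $(4/3)^L$, so
Proposition~\ref{absolute} already rules out exactness for every gain.
Theorem~\ref{thm} shows that no additional stable symmetric filtering repairs this
with fewer than $m-1$ numbers per packet.
\end{exam}

\section{CONCLUSIONS}\label{concl}

We have determined what it costs to obtain the delay tolerance of ratio consensus
from a stable symmetric linear protocol on a connected regular graph. For degree at
least three, the optimal packet length is one less than the number of distinct
eigenvalues. For degree two it is one. A single division brings the packet length
down to two on all these graphs. It remains open whether the lower bound holds for
first-in first-out links, and what the optimal length is when a node may assign
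different roles to its links.

\end{document}
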